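\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Dcal{\mathcal{D}}
\def\Ecal{\mathcal{E}}
\def\Pcal{\mathcal{P}}
\def\evec{\boldsymbol{e}}
\def\uvec{\boldsymbol{u}}
\def\wvec{\boldsymbol{w}}
\def\xvec{\boldsymbol{x}}
\def\zvec{\boldsymbol{z}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}
\title{How Many Moments of the Margin Distribution Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Optimal margin Distribution Machine (ODM) summarizes the margin distribution by its mean and variance, and tolerates margins in a band $[1-D,1+D]$. We ask how much such a summary loses. Suppose that some linear classifier has all its margins in the band, and that a learner sees the first $k$ margin moments of every linear classifier. For $k=2$ we show that the minimax error is exactly $D^2/(2(2-D)^2)$, and that the basic form of ODM attains it when it is unregularized and given a random threshold. For all $k\ge2$ and $0<D<1$ we show that the minimax error is, up to universal constant factors,
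\[
\frac{1}{1+r\sqrt{1-D^2}}\left(\frac{D}{1+\sqrt{1-D^2}}\right)^{2r},\qquad r=\lfloor k/2\rfloor .
\]
For fixed $D$ this is smaller, by a factor of order $k$, than the Chebyshev--Markov bound, which is the best that the moments of a single classifier can certify in the worst case. The gain comes from an ensemble. For a general margin distribution, the minimax error is its Christoffel function at the origin, up to a factor $O(k^2)$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The support vector machine \citep{CV95} judges a linear classifier by its worst margins. Studies of boosting \citep{SFBL98,RS06,GZ13} drew attention to the distribution of all the margins, and \citet{ZZ14,ZZ16} carried this view back to linear and kernel classifiers. Their Optimal margin Distribution Machine (ODM) has two ingredients. It describes the margin distribution by two moments, and it leaves unpenalized every margin in a band $[1-D,1+D]$. The band was added to make the solution sparse.

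These ingredients suggest a question. Suppose the data are ideal for ODM, in that some linear classifier has all its margins in the band. \emph{How well can one classify from the first $k$ moments of the margin distribution?} The classical moment problem \citep{KS66,BP05} tells us what the moments of one margin distribution imply about that one classifier. A learner, however, sees the margin moments of all linear classifiers and may combine them, so the classical theory does not determine its error. For general learners, the closest results concern geometric margin $\rho$, where of order $\rho^{-1/2}$ moments are necessary for small constant error and $O(\rho^{-1/2}\log(1/\epsilon))$ are sufficient for error $\epsilon$ \citep{KWM26}. To our knowledge, the minimax error itself has not been determined, even for $k=2$.

In this paper, we determine it exactly for $k=2$ (Theorem~\ref{thm:two}), and up to universal constants for every $k\ge2$ and every $D$ (Theorem~\ref{thm:main}). The natural guess is the Chebyshev--Markov bound $T_r(1/D)^{-2}$, where $r=\lfloor k/2\rfloor$ and $T_r$ is the Chebyshev polynomial. This guess is too large by a factor of order $1+r\sqrt{1-D^2}$. We beat it with an ensemble, whose error is controlled by the variance of the margin \emph{across classifiers}. The matching lower bound hides the separator among many exchangeable candidates; two-point constructions provably give the wrong exponent. The same method handles a general margin distribution (Theorem~\ref{thm:general}).

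Section~\ref{sec:prelim} defines the problem. Sections~\ref{sec:form} and~\ref{sec:opt} formulate two learners and show that they are well defined. Section~\ref{sec:analysis} contains the upper and lower bounds, and Section~\ref{sec:disc} their consequences. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:concl} closes the paper.

\section{Preliminaries}\label{sec:prelim}

Let $\Dcal$ be a distribution of $(\xvec,y)\in\R^d\times\{+1,-1\}$ with bounded support. Any feature mapping is absorbed into $\xvec$. Put $\zvec=y\xvec$. The margin of $\wvec\in\R^d$ is the random variable $\gamma_{\wvec}=\wvec^\top\zvec$, and the error of a classifier $f$ is $\Pr(f(\xvec)\ne y)$.

A \emph{$k$-moment learner} receives the functions $\wvec\mapsto\E[\gamma_{\wvec}^j]$ for $j=1,\dots,k$, and outputs a measurable classifier, which may be random and need not be linear. By polarization, its input is equivalent to the expectations of all polynomials in $\zvec$ of degree at most $k$. The moments are exact, so we measure the loss of information that remains with unlimited data. For a class $\Pcal$ of distributions, the minimax error is
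\[
\Ecal_k(\Pcal)=\inf_{\text{$k$-moment learners}}\ \sup_{\Dcal\in\Pcal}\ \E[\text{error}].
\]
We study two classes, each containing distributions of every dimension. For $0<D<1$, the class $\Pcal_D$ consists of the distributions for which some $\wvec^*$ satisfies
\[
1-D\le\gamma_{\wvec^*}\le1+D\quad\text{almost surely}.
\]
After rescaling $\wvec^*$, this says that the ratio of the largest margin to the smallest is at most $\kappa=(1+D)/(1-D)$. For a law $\mu$ on $(0,\infty)$, the class $\Pcal_\mu$ consists of the distributions for which some $\wvec^*$ has margin distribution $\mu$.

The population objective of ODM is
\begin{equation}\label{eq:odm}
\tfrac12\|\wvec\|^2+\E\left[C_1(1-D-\gamma_{\wvec})_+^2+C_2(\gamma_{\wvec}-1-D)_+^2\right].
\end{equation}
It is derived in \citet{ZZ16} from the \emph{basic form} $\frac12\|\wvec\|^2+C\,\E(\gamma_{\wvec}-1)^2$, which is a $2$-moment learner.

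Throughout, we write
\[
X_{\wvec}=\frac{1-\gamma_{\wvec}}{D},\qquad b=\frac1D=\cosh\tau,\qquad \tau>0 .
\]
Thus $|X_{\wvec^*}|\le1$, and $\gamma_{\wvec}\le0$ if and only if $X_{\wvec}\ge b$. Note that $\tanh\tau=\sqrt{1-D^2}$ and $e^{-\tau}=D/(1+\sqrt{1-D^2})$.

The Chebyshev polynomials satisfy $T_n(\cos\phi)=\cos n\phi$ and $T_n(\cosh u)=\cosh nu$. All their derivatives are nonnegative on $[1,\infty)$, and $1-T_n(t)^2=(1-t^2)U_{n-1}(t)^2$ for a polynomial $U_{n-1}$ of degree $n-1$. Let $t_i=\cos(i\pi/n)$ for $i=0,\dots,n$, and let $c_i$ be the value at a point $v>1$ of the $i$-th Lagrange polynomial for these nodes. For a polynomial $H$ of degree at most $n+1$, with coefficient $H_{n+1}$ at $t^{n+1}$,
\begin{equation}\label{eq:lagrange}
H(v)-\sum_{i=0}^n c_iH(t_i)=H_{n+1}\prod_{i=0}^n(v-t_i),\qquad \sum_{i=0}^n|c_i|=T_n(v).
\end{equation}
The second identity holds because $c_i$ has the sign of $T_n(t_i)=(-1)^i$.

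\section{Formulation}\label{sec:form}

Fix $r\ge1$. We describe two $2r$-moment learners, which we call Higher-Order margin Machines (HOM).

\subsection{HOM$^S$}

The first learner returns a single linear classifier. Since $T_{2r+1}(\pm1)=\pm1$, the function
\[
G(t)=\frac{T_{2r+1}(t)-t}{t^2-1}
\]
is a polynomial of degree $2r-1$. Let $\ell(t)=\int_0^tG$. HOM$^S$ returns any stationary point of
\begin{equation}\label{eq:homs}
\wvec\mapsto\E[\ell(X_{\wvec})].
\end{equation}
For $r=1$ we have $\ell(t)=2t^2$, so this is the basic form of ODM without regularization, that is, least squares.

\subsection{HOM}

The second learner combines the classifiers whose moments are compatible with the band. Let $\Sigma=\E[\zvec\zvec^\top]$ and
\[
W=\left\{\wvec\in\operatorname{range}\Sigma:\ \E[g(\zvec)^2(1-X_{\wvec}^2)]\ge0\ \text{ whenever }\deg g\le r-1\right\}.
\]
Projecting $\wvec^*$ onto the range of $\Sigma$ leaves its margin unchanged almost surely, so we may assume $\wvec^*\in W$.

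Choose an integer $n$ with $1\le n\le r$, and put $q=\lfloor r/n\rfloor-1$ and $Y_{\wvec}=T_n(X_{\wvec})$. For a probability measure $\pi$ on $W$, define the following polynomials in $\zvec$:
\begin{gather*}
Y=\int Y_{\wvec}\,d\pi(\wvec),\qquad V=\int(Y_{\wvec}-Y)^2\,d\pi(\wvec),\\
Q=\sum_{0\le i\le q/2}\binom{q}{2i}Y^{q-2i}(Y^2+V-1)^i .
\end{gather*}
Here $Y$ and $V$ are the mean and the variance across the ensemble, and $Q$ reduces to $T_q(Y)$ where the ensemble is unanimous. Their degrees are at most $n$, $2n$ and $nq$. We measure the disagreement of $\wvec$ with the ensemble by
\[
\Phi(\pi,\wvec)=\E\left[Q^2(Y_{\wvec}-Y)^2\right],
\]
which involves moments of order at most $2n(q+1)\le2r$. HOM selects an ensemble that consists of the classifiers that disagree with it most:
\begin{equation}\label{eq:fixed}
\int\Phi(\pi,\wvec)\,d\pi(\wvec)=\max_{\wvec\in W}\Phi(\pi,\wvec).
\end{equation}
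It labels $\xvec$ positive if $Y(\xvec)<Y(-\xvec)$, and negative otherwise. For $n=1$ this is the linear classifier with weight vector $\int\wvec\,d\pi$.

\section{Optimization}\label{sec:opt}

The objective (\ref{eq:homs}) need not be convex, but our guarantee will hold at every stationary point. For HOM we prove only that a solution exists, which is what the minimax problem requires.

\begin{lemma}
For every $\Dcal\in\Pcal_D$, the objective (\ref{eq:homs}) has a minimizer, and (\ref{eq:fixed}) has a solution.
\end{lemma}

\begin{proof}
The objective depends only on the projection of $\wvec$ onto the range of $\Sigma$. It is coercive there, since $\ell(t)-t^2$ is bounded below.

The set $W$ is closed and nonempty. Taking $g=1$ gives $\wvec^\top\Sigma\wvec\le(1+D)^2$ on $W$, so $W$ is compact, and the probability measures on $W$ form a weakly compact convex set. The function $\Phi$ is continuous, being a polynomial in $\wvec$ and finitely many moments of $\pi$. Hence the correspondence $\pi\mapsto\arg\max_{\pi'}\int\Phi(\pi,\wvec)\,d\pi'(\wvec)$ has a closed graph and nonempty convex values. Every such correspondence on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point \citep{G52}. A fixed point solves (\ref{eq:fixed}).
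\end{proof}

\section{Analysis}\label{sec:analysis}

We first analyze HOM$^S$ and settle the case of two moments. We then analyze HOM and prove the matching lower bound.

\subsection{HOM$^S$ and the Case of Two Moments}

\begin{theorem}\label{thm:single}
For $\Dcal\in\Pcal_D$, every stationary point $\wvec$ of (\ref{eq:homs}) satisfies
\[
\Pr(\gamma_{\wvec}\le0)\le\frac{b+1}{T_{2r+1}(b)+1}\le4e^{-2r\tau}.
\]
\end{theorem}

\begin{proof}
Write $X=X_{\wvec}$, $X^*=X_{\wvec^*}$ and $N=2r+1$. Stationarity gives $\E[G(X)\zvec]=0$, and hence $\E[G(X)(X-X^*)]=0$. The polynomials
\begin{align*}
A(t)&=1+G(t)(t-1)=\frac{T_N(t)+1}{t+1},\\
B(t)&=1+G(t)(t+1)=\frac{T_N(t)-1}{t-1}
\end{align*}
are nonnegative on $\R$, because $N$ is odd. Since $|X^*|\le1$, the quantity $1+G(X)(X-X^*)$ is a convex combination of $A(X)$ and $B(X)$. Therefore
\begin{equation}\label{eq:minAB}
\E[\min\{A(X),B(X)\}]\le1 .
\end{equation}
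For $t=\cosh u$ with $u>0$,
\[
A(t)=\frac{\cosh^2(Nu/2)}{\cosh^2(u/2)}\le\frac{\sinh^2(Nu/2)}{\sinh^2(u/2)}=B(t),
\]
and $A$ increases with $u$. Markov's inequality gives $\Pr(X\ge b)\le1/A(b)$, and $A(b)\ge e^{2r\tau}/4$.
\end{proof}

All our lower bounds end with the following standard observation.

\begin{lemma}\label{lem:conflict}
Let $P_1,\dots,P_M$ be laws on $\R^d$ with equal moments up to order $k$. Suppose their average is at least $p$ times a probability measure invariant under $\zvec\mapsto-\zvec$. Let $\Dcal_\theta$ be the law of $(y\zvec,y)$, where $\zvec\sim P_\theta$ and $y$ is an independent uniform sign. Then every $k$-moment learner has expected error at least $p/2$ on some $\Dcal_\theta$.
\end{lemma}

\begin{proof}
The law of the output $f$ does not depend on $\theta$. Its error on $\Dcal_\theta$ is $\int e_f\,dP_\theta$, where $e_f(\zvec)=\frac12\mathbb I(f(\zvec)=-1)+\frac12\mathbb I(f(-\zvec)=+1)$. Since $e_f(\zvec)+e_f(-\zvec)=1$, the average error over $\theta$ is at least $p/2$.
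\end{proof}

These distributions also share their class-conditional moments up to order $k$. So our lower bounds remain valid for learners that see the moments of each class separately.

\begin{theorem}\label{thm:two}
For every $0<D<1$,
\[
\Ecal_2(\Pcal_D)=\frac{D^2}{2(2-D)^2}.
\]
This value is attained by $\sgn(\wvec^\top\xvec-\xi)$, where $\wvec$ minimizes $\E(\gamma_{\wvec}-1)^2$ and $\xi$ is uniform on $[-c/2,c/2]$ with $c=1-D/2$.
\end{theorem}

\begin{proof}
For $r=1$ we have $A(t)=(2t-1)^2$ and $B(t)=(2t+1)^2$. So (\ref{eq:minAB}) reads $\E(2|X|-1)^2\le1$, which implies $\E(c-\gamma_{\wvec})_+^2\le D^2/4$. An example with margin $\gamma$ is misclassified with probability at most $\frac12(1-2\gamma/c)_+\le\frac12(1-\gamma/c)_+^2$. The expected error is thus at most $D^2/(8c^2)$, as claimed.

For the lower bound put $p=D^2/(2-D)^2$. Let $P_\pm$ give the points
\[
\big(0,\pm(1-D)\big),\qquad \big(1-\tfrac D2,\mp\tfrac D2\big),\qquad\big(1+\tfrac D2,\pm\tfrac D2\big)
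\]
the masses $p$, $(1-p)(2+D)/4$ and $(1-p)(2-D)/4$. Their margins under $\wvec^*=(1,\pm1)$ are $1-D$, $1-D$ and $1+D$. We have $\E[z_1z_2]=0$ and
\[
\E[z_2]=\pm\big(p(1-D)-(1-p)D^2/4\big)=0 .
\]
The two laws are mirror images in $z_2$, so all their moments up to order two agree. Their first atoms are opposite, and Lemma~\ref{lem:conflict} applies.
\end{proof}

\subsection{The Error of HOM}

The key fact is that the weighted variance of any ensemble on $W$ is small.

\begin{lemma}\label{lem:variance}
For every probability measure $\pi$ on $W$, we have $\E[Q^2V]\le1/(q+1)$.
\end{lemma}

\begin{proof}
Note that
\[
1-Y^2-V=\int(1-Y_{\wvec}^2)\,d\pi=\int U_{n-1}(X_{\wvec})^2(1-X_{\wvec}^2)\,d\pi .
\]
Since $nq+n-1\le r-1$, the definition of $W$ gives
\begin{equation}\label{eq:positive}
\E[g^2(1-V)]\ge\E[g^2(1-Y^2-V)]\ge0\quad\text{whenever }\deg g\le nq .
\end{equation}
Put $S=Y^2+V-1$ and expand $(Y\pm\sqrt S)^q=Q\pm R\sqrt S$. Then $R$ is a polynomial in $\zvec$ of degree at most $n(q-1)$, with $R=0$ if $q=0$. Multiplying the two expansions gives $Q^2-SR^2=(1-V)^q$, so
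\[
Q^2V=V(1-V)^q-VR^2(1-Y^2-V).
\]
Now $VR^2=\int((Y_{\wvec}-Y)R)^2\,d\pi$ is an average of squares of polynomials of degree at most $nq$. By (\ref{eq:positive}) we get $\E[Q^2V]\le a_q$, where $a_i=\E[V(1-V)^i]$.

For $0\le i<q$ we have $a_i-a_{i+1}=\E[V^2(1-V)^i]\ge0$. This is clear for even $i$, and for odd $i$ it is (\ref{eq:positive}) with $g=V(1-V)^{(i-1)/2}$. Likewise $\E(1-V)^{q+1}\ge0$, where for even $q$ we take $g=(1-V)^{q/2}$. Hence
\[
(q+1)a_q\le\sum_{i=0}^qa_i=1-\E(1-V)^{q+1}\le1 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:hom}
For $\Dcal\in\Pcal_D$, the error of HOM is at most
\[
\frac{1}{(q+1)(\cosh n\tau-1)^2\cosh^2(nq\tau)} .
\]
\end{theorem}

\begin{proof}
The left side of (\ref{eq:fixed}) equals $\E[Q^2V]$. Since $\wvec^*\in W$, Lemma~\ref{lem:variance} gives
\[
\E\left[Q^2(Y_{\wvec^*}-Y)^2\right]\le\frac1{q+1}.
\]
The derivatives of $T_n$ at $b$ are nonnegative, so $T_n(b-u)+T_n(b+u)\ge2T_n(b)$ for all real $u$. Therefore $Y(\zvec)+Y(-\zvec)\ge2\cosh n\tau$ for every $\zvec$. A misclassified example has $Y(\zvec)\ge Y(-\zvec)$, and hence $Y(\zvec)\ge\cosh n\tau$. On $\{Y\ge1,V\ge0\}$ the formula for $Q$ is nondecreasing in both variables. So at such an example $Q\ge T_q(\cosh n\tau)=\cosh nq\tau$, and $Y-Y_{\wvec^*}\ge\cosh n\tau-1$ almost surely. Markov's inequality completes the proof.
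\end{proof}

\subsection{Hiding the Separator}

We now construct distributions whose separator is one of many coordinates. The separating coordinate takes a value $s$, and the others are drawn independently from a random law $\nu$.

Formally, a \emph{pair} is a random element $(s,\nu)$, where $s$ is real, $\nu$ is a probability measure on $\R$, and $s$ and the support of $\nu$ lie in some nonrandom bounded interval. Write $\nu^{(j)}=\int t^j\,d\nu(t)$. For $m\ge0$ and positive integers $j_0,\dots,j_m$, we call
\begin{equation}\label{eq:defect}
\E\left[\big(s^{j_0}-\nu^{(j_0)}\big)\,\nu^{(j_1)}\cdots\nu^{(j_m)}\right]
\end{equation}
a \emph{defect} of order $j_0+\dots+j_m$. Small defects make the separating coordinate resemble the others. On the event $\nu=\delta_0$, where $\delta_t$ is the point mass at $t$, the others carry no information about the label.

\begin{lemma}\label{lem:lift}
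Let $\mu_0$ be a law with compact support in $(0,\infty)$ and at least $k+1$ support points. Let $(s_L,\nu_L)$, $L=1,2,\dots$, be pairs whose defects of order at most $k$ tend to zero, and suppose $\liminf_L\Pr(\nu_L=\delta_0)\ge p>0$. Suppose that, for all $L$ and all $0<\alpha<1$, the class $\Pcal$ contains every distribution under which some linear classifier has margin distribution $(1-\alpha)\operatorname{Law}(s_L)+\alpha\mu_0$. Then $\Ecal_k(\Pcal)\ge p/2$.
\end{lemma}

\begin{proof}
Fix $\alpha$. We will take $L$ large, and then $d$ large. Write $(s,\nu)=(s_L,\nu_L)$ and $Z=\{\nu=\delta_0\}$. For $\theta\in\{1,\dots,d\}$, the \emph{pattern} of a monomial $\prod_i z_i^{a_i}$ is $J=(l;j_1,\dots,j_m)$, where $l=a_\theta$ and $j_1,\dots,j_m$ are the other nonzero exponents, unordered. We consider only degrees up to $k$, so the patterns lie in a finite set independent of $d$.

\emph{1) Approximate matching.} Draw $(s,\nu)$, set $z_\theta=s$, and draw the other coordinates independently from $\nu$. A monomial with pattern $J$ then has expectation $\E[s^l\nu^{(j_1)}\cdots\nu^{(j_m)}]$. Assign to each monomial a \emph{target value} that does not depend on $\theta$. This is $\E\prod_i\nu^{(a_i)}$ if the monomial involves at least two variables, and $\E[s^{\sum_ia_i}]$ otherwise. The expectation minus the target depends only on $J$. It is zero or, up to sign, a defect, and it is zero when $m=0$.

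\emph{2) Creating the conflict.} On $Z$ we have $\zvec=s\evec_\theta$. Replace this by $s\evec_\theta-s'\evec_i$, where $i\ne\theta$ is uniform and $s'$ is an independent draw from the law of $s$ given $Z$. Call the resulting law $P'_\theta$. If $\theta$ is also uniform, then given $Z$ the vector $s\evec_\theta-s'\evec_i$ has a symmetric law. The replacement affects only patterns with $m=1$, and changes their expectations by
\[
\frac{\Pr(Z)}{d-1}\,\E[s^l\mid Z]\;\E[(-s)^{j_1}\mid Z].
\]
So under $P'_\theta$ each monomial has its target value plus an error $\varepsilon(J)$. We have $\varepsilon(J)=0$ when $m=0$, and we can make $\max_J|\varepsilon(J)|$ arbitrarily small.

\emph{3) Exact matching.} Let $\chi_1,\dots,\chi_k$ be the orthonormal polynomials of $\mu_0$ of degrees $1,\dots,k$. Let $d\uvec$ be the uniform law on a cube in $\R^k$ centered at the origin, so small that $1+\sum_iu_i\chi_i\ge\frac12$ on the support of $\mu_0$. Then $\mu_{\uvec}=(1+\sum_iu_i\chi_i)\mu_0$ is a probability measure. The map $\uvec\mapsto(\mu_{\uvec}^{(1)},\dots,\mu_{\uvec}^{(k)})$ is affine and triangular with nonzero diagonal, hence invertible. Therefore the functions
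\[
F_J(s,\uvec)=s^l\mu_{\uvec}^{(j_1)}\cdots\mu_{\uvec}^{(j_m)}
\]
are linearly independent in $L^2(\mu_0\otimes d\uvec)$. Their span thus contains a function $g$ with $\langle g,F_J\rangle=\frac{1-\alpha}{\alpha}\varepsilon(J)$ for all $J$. The span does not depend on $L$ or $d$, so we may arrange that $|g|\le\frac12$ on the support of $\mu_0\otimes d\uvec$. The function $\int g(s,\uvec)\,d\uvec$ is a polynomial of degree at most $k$. By the patterns with $m=0$ it is orthogonal to $1,s,\dots,s^k$, so it vanishes.

Hence $1+\sum_iu_i\chi_i(s)-g(s,\uvec)$ is a probability density with respect to $\mu_0\otimes d\uvec$, under which $s\sim\mu_0$. Draw $(s,\uvec)$ from it, set $z_\theta=s$, and draw the other coordinates independently from $\mu_{\uvec}$. Under the resulting law $P''_\theta$, a monomial has expectation
\[
\int\prod_i\mu_{\uvec}^{(a_i)}\,d\uvec-\frac{1-\alpha}{\alpha}\,\varepsilon(J).
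\]
The errors cancel in $P_\theta=(1-\alpha)P'_\theta+\alpha P''_\theta$, so its moments up to order $k$ do not depend on $\theta$. The margin $z_\theta$ of $\evec_\theta$ has the required distribution. Lemma~\ref{lem:conflict} gives $\Ecal_k(\Pcal)\ge(1-\alpha)\Pr(Z)/2$. Now let $L\to\infty$ and then $\alpha\to0$.
\end{proof}

\subsection{The Minimax Error}

To apply Lemma~\ref{lem:lift} we need a family of laws on $[-1,1]$ that overlap substantially, yet extrapolate to the point mass at $b$.

\begin{lemma}\label{lem:kernel}
Let $\omega=\min\{\tau,1\}$, $0<h\le\omega$, $\tau'=\tau+h$ and $b'=\cosh\tau'$. There are $\beta\in(0,1)$ and probability measures $\sigma$ and $K_t$, $t\in[-1,1]$, all on $[-1,1]$, such that:
\begin{itemize}
\item[(a)] for $j\ge1$, the moment $K_t^{(j)}$ is a polynomial $f_j(t)$ of degree $j$, with leading coefficient $\beta e^{-jh}$ and $f_j(b')=b^j$;
\item[(b)] $K_t\ge\eta\sigma$ for every $t$, where $\eta=h/(48\omega)$.
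\end{itemize}
\end{lemma}

\begin{proof}
Equip the circle with its uniform probability measure, and consider the Poisson kernel
\[
\Pi_u(\phi)=\frac{\sinh u}{\cosh u-\cos\phi}=1+2\sum_{i\ge1}e^{-iu}\cos i\phi .
\]
It satisfies $\Pi_h*\Pi_\tau=\Pi_{\tau'}$. For $t=\cos\phi$, let $K_t$ be the law of $\cos\psi$, where $\psi$ has the probability density
\begin{equation}\label{eq:bridge}
\Pi_h(\phi-\psi)\,\Pi_\tau(\psi)\,/\,\Pi_{\tau'}(\phi).
\end{equation}
By symmetry this law does not depend on the sign of $\phi$.

(a) Write $t^j=b^j+(b-t)\sum_{i<j}a_iT_i(t)$. We have $(b-\cos\psi)\Pi_\tau(\psi)=\sinh\tau$, and convolution with $\Pi_h$ multiplies $\cos i\psi$ by $e^{-ih}$. Hence
\[
f_j(t)=b^j+\frac{\sinh\tau}{\sinh\tau'}\,(b'-t)\sum_{i<j}a_ie^{-ih}T_i(t).
\]
This proves (a), with $\beta=e^h\sinh\tau/\sinh\tau'=(1-e^{-2\tau})/(1-e^{-2\tau'})$.

(b) Let $|\psi|\le\omega$ and $v=1-\cos\phi\in[0,2]$. From $\cosh h-1\le\omega^2$ and $1-\cos(\phi-\psi)\le2v+2(1-\cos\psi)\le2v+\omega^2$, we get
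\[
\frac{\Pi_h(\phi-\psi)}{\Pi_{\tau'}(\phi)}\ge\frac{h\,(\cosh\tau'-1+v)}{2(\omega^2+v)\sinh\tau'}\ge\frac{h}{15\omega}.
\]
For $\tau\le1$, the last step uses $\cosh\tau'-1\ge\omega^2/2$ and $\sinh\tau'\le\omega\sinh2<3.7\omega$. For $\tau>1$, the middle expression is at least $h\tanh(\tau'/2)/6\ge h/15$.

Moreover $\Pi_\tau(\psi)\ge1/\omega$. For $\tau\le1$ this follows from $\tau\sinh\tau\ge\cosh\tau-\cos\tau$, which is seen by comparing power series. For $\tau>1$ it follows from $\cos1\ge e^{-\tau}$. So (\ref{eq:bridge}) is at least $h/(15\omega^2)$ on an arc of measure $\omega/\pi$. Since $15\pi<48$, we may take $\sigma$ to be the law of $\cos\psi$ for $\psi$ uniform on $[-\omega,\omega]$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $r\ge1$ and every $0<D<1$,
\[
\frac{\Psi}{1000}\le\Ecal_{2r+1}(\Pcal_D)\le\Ecal_{2r}(\Pcal_D)\le4000\,\Psi,\qquad\text{where }\Psi=\frac{e^{-2r\tau}}{1+r\tanh\tau}.
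\]
\end{theorem}

\begin{proof}
The middle inequality is immediate.

\emph{1) Upper bound.} Let $n=\lceil1/\tau\rceil$. If $n>r$, then $r\tau<1$ and $4000\Psi>1$. Otherwise run HOM with this $n$, and put $m=q+1=\lfloor r/n\rfloor$. Since $n\tau\ge1$,
\[
(\cosh n\tau-1)\cosh nq\tau\ge\tfrac14(1-e^{-1})^2e^{nm\tau}.
\]
By Theorem~\ref{thm:hom} the error is at most $101e^{-2nm\tau}/m$. We have $nm\tau\ge r\tau-(n-1)\tau>r\tau-1$. Also $n\le1+1/\tau\le2/\tanh\tau$, so $m\ge r/(2n)\ge(r\tanh\tau)/4$, and $1+r\tanh\tau\le5m$. The error is therefore at most $505e^2\Psi<4000\Psi$.

\emph{2) A pair with no defects up to order $2r$.} We work on the scale of $X_{\wvec}$. Apply Lemma~\ref{lem:kernel} with $h=\min\{\omega,1/r\}$. Take the nodes $t_i$ and weights $c_i$ of (\ref{eq:lagrange}) for degree $2r$ and the point $b'$, and put
\[
p=\big(1+T_{2r}(b')/\eta\big)^{-1}.
\]
With probability $p$, let $\nu=\delta_b$ and $s\sim\sigma$. For $i=0,\dots,2r$, with probability $p|c_i|/\eta$, let
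\[
\nu=K_{t_i},\qquad s\sim K_{t_i}+\eta\sgn(c_i)(K_{t_i}-\sigma).
\]
The probabilities sum to one, and the last law is nonnegative by Lemma~\ref{lem:kernel}(b). By Lemma~\ref{lem:kernel}(a), the defect (\ref{eq:defect}) equals
\[
p\Big(H(b')-\sum_ic_iH(t_i)\Big),\qquad H=\big(\sigma^{(j_0)}-f_{j_0}\big)f_{j_1}\cdots f_{j_m}.
\]
By (\ref{eq:lagrange}), it vanishes when its order is at most $2r$. At order $2r+1$ it equals $-\Lambda\beta^{m+1}$, where $\Lambda=pe^{-(2r+1)h}\prod_i(b'-t_i)>0$.

\emph{3) Order $2r+1$.} Add a further case with weight $\Lambda L^{-2r-1}$, in which $s\sim\sigma$ and $\nu=\beta\delta_{-L}+(1-\beta)\delta_0$. Its contribution to a defect of order $j$ is
\[
\Lambda L^{-2r-1}\big(-\beta^{m+1}(-L)^j+O(L^{j-1})\big).
\]
As $L\to\infty$, this tends to $0$ for $j\le2r$, and to $\Lambda\beta^{m+1}$ for $j=2r+1$. After normalizing the weights, we obtain pairs whose defects of order at most $2r+1$ tend to zero.

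\emph{4) Lower bound.} Apply the map $t\mapsto1-Dt$ to both $s$ and $\nu$. It takes $[-1,1]$ to the band and $\delta_b$ to $\delta_0$. Each new defect is a fixed linear combination of old defects of the same or lower order. Lemma~\ref{lem:lift}, with $\mu_0$ uniform on the band, gives $\Ecal_{2r+1}(\Pcal_D)\ge p/2$. Finally, $T_{2r}(b')\le e^{2r\tau+2}$, $1/\eta=48\max\{1,r\omega\}$ and $\omega\le1.32\tanh\tau$. Hence
\[
1/p\le49e^2\max\{1,r\omega\}\,e^{2r\tau}\le500/\Psi.\qedhere
\]
\end{proof}

\subsection{General Margin Distributions}

For a law $\mu$ with compact support in $(0,\infty)$ and more than $r$ support points, the Christoffel function at the origin is
\[
\lambda_r(\mu)=\min\Big\{\int g^2\,d\mu:\ \deg g\le r,\ g(0)=1\Big\}.
\]
We use Gauss--Radau quadrature \citep[Section~1.4]{G04}. The orthogonal polynomial of degree $r$ for the measure $t\,d\mu(t)$ has distinct positive zeros $s_1,\dots,s_r$, and there is a law $\tilde\mu$ on $\{0,s_1,\dots,s_r\}$ with the same moments as $\mu$ up to order $2r$. Computing the minimum under $\tilde\mu$ shows that $\lambda_r(\mu)=\tilde\mu(\{0\})$, and that it is attained by $g_*(t)=\prod_i(1-t/s_i)$.

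\begin{theorem}\label{thm:general}
If $\mu$ has compact support in $(0,\infty)$ and at least $2r+1$ support points, then
\[
\frac{\lambda_r(\mu)}{2(2r+1)^2}\le\Ecal_{2r}(\Pcal_\mu)\le\lambda_r(\mu).
\]
\end{theorem}

\begin{proof}
The upper bound is the classical Chebyshev--Markov inequality. Choose any $\wvec$ whose first $2r$ margin moments are those of $\mu$. Since $g_*\ge1$ on $(-\infty,0]$, we have $\Pr(\gamma_{\wvec}\le0)\le\E[g_*(\gamma_{\wvec})^2]=\lambda_r(\mu)$.

For the lower bound, let $N=2r+1$ and $\xi_i=\cos(2\pi i/N)$ for $i=0,\dots,N-1$. Choose $i$ with probability $2/(N^2(1+\xi_i))$, and put $\xi=\xi_i$. These probabilities sum to one, since $\sum_i\sec^2(\pi i/N)=N^2$ for odd $N$. Independently draw $s\sim\mu$ and $t\sim\tilde\mu$, and set
\[
\nu=\tfrac{1-\xi}{2}\,\delta_s+\tfrac{1+\xi}{2}\,\delta_t .
\]
The defect (\ref{eq:defect}) equals $\E[\frac{1+\xi}{2}F(\xi)]=N^{-2}\sum_iF(\xi_i)$, where
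\[
F(\xi)=\E_{s,t}\Big[(s^{j_0}-t^{j_0})\prod_{a=1}^m\big(\tfrac{1-\xi}{2}s^{j_a}+\tfrac{1+\xi}{2}t^{j_a}\big)\Big].
\]
If the order is at most $2r$, we may replace $t\sim\tilde\mu$ by $t\sim\mu$ in this formula. Exchanging $s$ and $t$ then shows that $F$ is odd. So $F(\cos\phi)$ is a trigonometric polynomial of degree less than $N$ with no constant term, and $\sum_iF(\xi_i)=0$. Finally, $\Pr(\nu=\delta_0)=\Pr(\xi=1,\,t=0)=\lambda_r(\mu)/N^2$. Apply Lemma~\ref{lem:lift} to the constant sequence of pairs, with $\mu_0=\mu$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{The Number of Moments}

By Theorem~\ref{thm:main}, for fixed $D$ the smallest $k$ that guarantees error $\epsilon$ is
\[
k=\frac{\ln(1/\epsilon)-\ln\ln(1/\epsilon)}{\tau}+O_D(1),\qquad\tau=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},
\]
as $\epsilon\to0$. Adding the next odd moment improves the minimax error by at most a universal constant factor. In particular, this holds for adding the skewness to the mean and variance.

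\subsection{The Role of the Band in ODM}

For $D=1/2$, the one-sided Chebyshev inequality guarantees error $1/4$. Theorem~\ref{thm:single} improves this to $1/9$ for least squares, and Theorem~\ref{thm:two} shows that the optimum is $1/18$. No other use of the mean and variance has a smaller worst-case error.

In contrast, comparing the minimizer of (\ref{eq:odm}) with $\wvec^*$ bounds its error by $\|\wvec^*\|^2/(2C_1(1-D)^2)$, which tends to zero as $C_1\to\infty$. So the band does more than provide sparsity. It lets ODM learn every distribution in $\Pcal_D$, which no fixed number of moments can do.

\subsection{Why Many Classifiers Are Involved}

The largest value of $\lambda_r(\mu)$ over laws on the band is $T_r(b)^{-2}$. The polynomial $T_r((1-t)/D)/T_r(b)$ gives the upper bound. Equality holds, by (\ref{eq:lagrange}) with $n=r$, $v=b$ and the Cauchy--Schwarz inequality, for the law with masses $|c_i|/T_r(b)$ at $1-Dt_i$. The moments of that law are compatible with mass $T_r(b)^{-2}$ at margin zero, so by themselves they certify nothing better. Theorem~\ref{thm:main} improves on this value by a factor of order $1+r\sqrt{1-D^2}$. For $D\le1/\cosh1\approx0.648$, which covers the values tuned in \citet{ZZ16}, HOM achieves this with a linear classifier. Mixing the extremal law equally with the uniform law also shows that the factor $(2r+1)^2$ in Theorem~\ref{thm:general} cannot be replaced by $o(r)$.

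The lower bound needs many classifiers too. Suppose $M$ distributions in $\Pcal_D$ share their moments up to order $2r$, and have separators $\wvec_1,\dots,\wvec_M$. Then $\E[T_r(X_{\wvec_j})^2]\le1$ for every $j$ under each of them. Predict with the separator for which $|\wvec_j^\top\xvec|$ is largest. A mistake forces $\gamma_{\wvec_j}\le-(1-D)$ for one of the $M-1$ other separators, so the error is at most $(M-1)/T_r(2b-1)^2$. For fixed $D$, a construction that gives the exponent in Theorem~\ref{thm:main} therefore needs $M$ exponential in $r$.

\section{Related Work}\label{sec:related}

Sharp bounds on a probability in terms of moments go back to Chebyshev and Markov; see \citet{KS66} and \citet{BP05}. The minimax probability machine \citep{L02} applies such bounds to class means and covariances, and \citet{HJ14} give tight risk bounds for a fixed linear classifier in that setting. \citet{FT16} and \citet{MZP20} optimize the worst-case error over general classification rules under expectation constraints. These works do not assume separability. Under our assumption the adversary must supply a separator along with each distribution, and both of our learners exploit this. Least squares is a standard classifier \citep{SV99}, and it is well known that it can fail on separable data \citep[Section~4.5]{HTF09}. Theorems~\ref{thm:single} and~\ref{thm:two} quantify that failure.

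The closest works use moment matching to prove lower bounds for data in the unit ball with geometric margin $\rho$. \citet{DF20} match up to order $\rho^{-2/5}$ moments in their study of non-interactive private learning. We borrow from them the use of conditionally independent coordinates and of a uniformly random label. \citet{KWM26}, who study erased features, match $\Theta(\rho^{-1/2})$ moments at constant error, and construct a convex polynomial loss of degree $O(\rho^{-1/2}\log(1/\epsilon))$. Both lower bounds rest on pairs of distributions, and neither paper determines how the optimal error decays with the number of moments. Since $\kappa\le1/\rho$, Theorem~\ref{thm:single} applies to their setting and needs only degree $\frac12\rho^{-1/2}\ln(4/\epsilon)+2$. Our lower bounds for $k>2$ concern the margin ratio and do not control the geometric margin.

The Christoffel function has been used for classification by \citet{Las22}, and for lower bounds against moment certificates in robust halfspace learning by \citet{Li26}. The lower bound in Theorem~\ref{thm:general} holds for every learner that sees the joint moments, whatever it outputs. Several of our tools are classical. The weights (\ref{eq:lagrange}) are those of optimal extrapolation designs \citep{HL64}, and $W$ is defined by the localizing constraints of \citet{Las01}. The identity in Lemma~\ref{lem:variance} is a homogeneous form of the Pell identity for Chebyshev polynomials, and (\ref{eq:bridge}) is a Doob transform of the Poisson kernel.

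\section{Conclusions}\label{sec:concl}

Margin distribution learning describes a classifier by a few moments of its margins. We have determined the cost of this description on data whose margins fit in the band of ODM, exactly for two moments and up to universal constants for any number. Least squares with a random threshold is optimal for two moments, whereas for many moments an ensemble improves on the Chebyshev--Markov bound. We have not optimized the constants, and the advantage of HOM over HOM$^S$ in our bounds appears only for large $r$. It remains open whether the ensemble can be computed efficiently, and how the minimax error behaves in a fixed dimension.

\end{document}
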